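\documentclass[12pt,a4paper]{amsart}
\usepackage{amsthm,amsmath,amsfonts}
\usepackage[margin=3cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\j{\mathbf j}
\def\n{\mathbf n}
\def\e{\varepsilon}

\title[Exact nets and distribution-free $U$-statistics]{Exact confidence nets and distribution-free $U$-statistics with semialgebraic kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An exact confidence net divides the parameter line into random intervals with known coverage probabilities. Francis, Stehl\'ik and Wynn built such nets from finite reflection groups. We prove a converse for nets cut out by monotone, equivariant, semialgebraic estimators on all subsamples of a fixed size. If such a net is exact under symmetric errors for infinitely many sample sizes, then every cut is a Walsh average, and the net comes from the group of type $B_n$.

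The same method gives an impossibility theorem for multivariate $U$-statistics with finite-valued semialgebraic kernels, of any order and any degeneracy. For several samples of proportionally growing sizes in dimension at least two, only constants are both distribution-free and invariant under rigid motions. For one centrally symmetric sample of growing size, nonconstant rotation-invariant examples exist exactly in dimensions one and two. The proof tilts the permutation distribution and applies Ax's theorem on exponentials.
\end{abstract}
\maketitle

\section{Introduction}

The order statistics of a sample divide the line into intervals that cover the median with binomial probabilities. For a symmetric distribution, Hartigan~\cite{Har} showed that the means of all subsamples also give known probabilities. Francis, Stehl\'ik and Wynn~\cite{FSW} called such a system of intervals an \emph{exact confidence net}, and constructed nets from the chambers of finite reflection groups. For the group of type $B_n$ the cuts are the Walsh averages $(y_i+y_j)/2$, $i\le j$, and the index of the covering interval is the signed-rank statistic.

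Hartigan's cuts use up to $n$ observations each, whereas Walsh averages use at most two. Between them lie the nets obtained by applying an estimator to every subsample of a fixed size $m$, as in the generalised Hodges--Lehmann estimators~\cite{Ser}. One would like to know whether any of these is exact without a reflection group behind it. The index of the covering interval is a $U$-statistic, so this is a question about distribution-free $U$-statistics.

The same question arises for vector observations, where it bears on the aim, stated in~\cite{FSW}, of finding nets for several parameters. In the plane there are invariant and exactly distribution-free sign tests, due to Hodges~\cite{Hod} and Blumen~\cite{Blu}. The usual invariant sign and rank statistics in general dimension~\cite{OR} lose exactness. It has been recovered by solving an optimisation problem over the whole sample, either a matching~\cite{Ros} or a transport problem~\cite{Hal,DS}. We ask whether a sum of comparisons, each involving boundedly many observations, could have done the job.

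We answer both questions for kernels that take finitely many values and are defined by polynomial inequalities. Exactness is assumed only along a sequence of growing sample sizes, with each sample keeping a positive share of the total.
\begin{itemize}
\item On the line, a net cut out by monotone, location and scale equivariant estimators is exact if and only if all its cuts are Walsh averages or, for two samples, pairwise differences (Theorem~\ref{thm:line}). Thus it comes from a reflection group of type $B$ or $A$.
\item No nonconstant distribution-free $U$-statistic for several samples in $\R^d$, $d\ge2$, is invariant under rigid motions. With rotations in place of rigid motions, the same holds on spheres of dimension at least two, and for central symmetry in $\R^d$, $d\ge3$ (Theorem~\ref{thm:main}). All three bounds on the dimension are sharp.
\item If a distribution-free two-sample $U$-statistic is merely translation invariant, its first projection depends on a single linear function of the observation (Theorem~\ref{thm:shift}).
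\end{itemize}

The closest earlier characterisations that we know are those of Birnbaum and Rubin~\cite{BR} and Bell~\cite{Bell}. They concern real observations and \emph{strongly} distribution-free statistics, whose laws are constrained under alternatives as well. We assume nothing about alternatives and use the bounded order instead.

The main difficulty is that a degenerate kernel is invisible to first order under the null hypothesis. We therefore tilt the permutation distribution exponentially in the statistic itself. Exactness then becomes an identity between exponentials of functions of finite rank, and Ax's theorem~\cite{Ax} shows that this identity is very rigid. Three further devices are borrowed: symbolic perturbation~\cite{EM}, the derivation of mean-field equations by changing one label at a time~\cite{Cha}, and the use of one point to cut two sequences independently, which is familiar in model theory~\cite{She}.

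Sections~\ref{sec:nets} and~\ref{sec:small} give definitions and small examples, and Section~\ref{sec:main} states the results. Section~\ref{sec:walls} introduces the geometry and the key proposition, which is proved in Section~\ref{sec:key}. The theorems follow in Section~\ref{sec:proofs}. We end with further examples and open questions.

\section{Confidence nets of bounded order}\label{sec:nets}

We consider two null models for $n$ independent observations in $\R^d$. In the \emph{one-sample problem} they have a common density that is symmetric about the origin. In the \emph{$k$-sample problem}, $k\ge2$, they have an arbitrary common density and are divided into samples of sizes $\n=(n_1,\dots,n_k)$.

A \emph{kernel} of order $m$ is a symmetric function $h$ of $m$ observations. For $k$ samples it takes $m_i$ observations from sample $i$, with $\sum m_i=m$, and is symmetric within each sample. The statistic $U$ is the sum of $h$ over all such subsamples.

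\begin{defn}
A kernel is \emph{tame} if it takes finitely many values and its level sets are semialgebraic. The statistic $U$ is \emph{distribution-free} at a given sample size if its null law does not depend on the density. A sequence of sample sizes is \emph{balanced} if $n\to\infty$ and, for $k$ samples, every $n_i/n$ is bounded away from zero.
\end{defn}

Now let $d=1$ and $Y_i=\theta+Z_i$, with $Z$ as in the one-sample problem. Write $\j=(1,\dots,1)^T$. A \emph{cut function} is a semialgebraic function $c:\R^m\to\R$ that is nondecreasing in each argument and satisfies
$$c(by+a\j)=b\,c(y)+a\qquad(a\in\R,\ b>0).$$
Monotonicity and equivariance are standard requirements for a measure of location~\cite{BL}, and together they imply continuity. For two samples, the first shifted by $\theta$, we instead require $c(x;y)$ to be nondecreasing in $x$ and nonincreasing in $y$, with $c(bx+a\j;by+a'\j)=b\,c(x;y)+a-a'$.

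Take finitely many cut functions of the same order. List their values on all ordered subsamples, keeping repetitions, as $\theta_1\le\dots\le\theta_M$. With $\theta_0=-\infty$ and $\theta_{M+1}=\infty$, the intervals $[\theta_j,\theta_{j+1}]$ form a \emph{net of order $m$}. It is \emph{exact} if their coverage probabilities do not depend on the density.

By equivariance, the number of cuts above $\theta$ is the $U$-statistic of the errors with the tame kernel
\begin{equation}\label{eq:netkernel}
h(z)=\sum_c\sum_\tau \mathbf 1\{c(z_\tau)>0\},
\end{equation}
where $\tau$ runs over the permutations within samples. Hence the net is exact if and only if this statistic is distribution-free.

\section{Reflection groups and small examples}\label{sec:small}

It is convenient to treat signs and sample labels alike, as \emph{colours}. Let $\Gamma=\{+,-\}$ for one sample and $\Gamma=\{1,\dots,k\}$ for $k$ samples. We define a symmetric function $K$ of $m$ coloured points $(x_i,\e_i)$. For one sample it is $h(\e_1x_1,\dots,\e_mx_m)$. For $k$ samples it is $h$, with the colours read as sample labels, if each colour $i$ occurs $m_i$ times, and $0$ otherwise.

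For points $x=(x_1,\dots,x_n)$ with colouring $\omega$, let $U(x,\omega)$ be the sum of $K$ over all $m$-subsets. Let $\Omega$ be $\Gamma^n$ for one sample, and the set of colourings with colour counts $\n$ for $k$ samples.

\begin{lem}\label{lem:orbit}
If $U$ is distribution-free, the multiset $\{U(x,\omega):\omega\in\Omega\}$ is the same for almost every $x$.
\end{lem}
\begin{proof}
If the $x_i$ are independent with density $f$ and $\omega$ is independently uniform on $\Omega$, then $U(x,\omega)$ has the null law. So for bounded $g$, the symmetric function $\sum_\omega g(U(x,\omega))$ has the same mean for every $f$. By completeness of the order statistics~\cite{BBB} it is constant almost everywhere. Apply this to the indicators of rational half-lines.
\end{proof}

In particular, a kernel that is distribution-free at the smallest sample size $n=m$ takes only finitely many values outside a null set. That part of tameness is therefore automatic for statistics that are distribution-free at all sample sizes.

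\subsection{Means of two and of three}
Take one sample on the line with $n=4$, and consider $G(q)=\sum_\omega q^{U(x,\omega)}$. If $U$ counts the positive pair means, then
$$G(q)=2(1+q)(1+q^2)(1+q^3)$$
for all distinct magnitudes, because each pair has the sign of its larger member in absolute value. This is the net of type $D_4$ in~\cite{FSW}. If $U$ counts the positive means of triples, magnitudes near $(1,1,1,1)$ and $(1,2,4,8)$ give respectively
$$5+6q^2+5q^4\qquad\text{and}\qquad 4(1+q)(1+q^3).$$
By Lemma~\ref{lem:orbit} that net is not exact.

\subsection{The plane and the circle}\label{sec:plane}
For one sample in $\R^2$, let $h(z_1,z_2,z_3)$ indicate that the triangle $z_1z_2z_3$ contains the origin. This kernel is rotation invariant. Write $z_i=\e_ix_i$ with $x_i$ in the upper half-plane. Then $U$ depends only on the signs $\e_i$ and the angular order of the $x_i$. These form a uniformly distributed element of $B_n$, so $U$ is distribution-free.

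For two samples on a circle, let $h$ indicate that the chords $x_1x_2$ and $y_1y_2$ cross. This kernel is also rotation invariant, and $U$ is distribution-free because it depends only on the cyclic order.

\section{The main results}\label{sec:main}

\begin{thm}\label{thm:line}
For a one-sample net of order $m$ given by cut functions, the following are equivalent.
\begin{enumerate}
\item The net is exact along some balanced sequence of sample sizes.
\item For each cut function $c$ and each $y$, there are $i\le j$ with $c(y)=(y_i+y_j)/2$.
\item For every sample size, the index of the covering interval is almost surely a function of the chamber of $B_n$ that contains the error vector.
\end{enumerate}
The same holds for two samples, with the differences $x_i-y_j$ in \textup{(2)} and the symmetric group $S_n$ in \textup{(3)}.
\end{thm}

The next theorem needs no monotonicity.

\begin{thm}\label{thm:main}
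Let $h$ be a tame kernel of any order in one of the following settings:
\begin{enumerate}
\item[(a)] $k$ samples in $\R^d$, $d\ge2$, with $h$ invariant under translations and rotations;
\item[(b)] $k$ samples on the unit sphere of $\R^d$, $d\ge3$, with $h$ invariant under rotations;
\item[(c)] one sample in $\R^d$, $d\ge3$, with $h$ invariant under rotations.
\end{enumerate}
If $U$ is distribution-free along some balanced sequence of sample sizes, then $h$ is constant almost everywhere.
\end{thm}

The Mann--Whitney statistic and the two examples of Section~\ref{sec:plane} show that none of the bounds on $d$ can be lowered.

\begin{thm}\label{thm:shift}
Let $h$ be a vector of tame, translation-invariant two-sample kernels of the same order on $\R^d$. Suppose that the vector $U$ is distribution-free along a balanced sequence. Then there is $\ell\in\R^d$ such that, for every null density, the first projection
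$$h_1(x)=\mathrm E\,h(x,X_2,\dots,X_{m_1};Y_1,\dots,Y_{m_2})$$
is almost everywhere a function of $\ell^Tx$.
\end{thm}

For a density with finite Fisher information, it follows that the derivative of $\mathrm E\,U$ with respect to a shift $\theta\in\R^d$ has rank at most one at $\theta=0$. Such a statistic therefore cannot serve as a nonsingular estimating equation for a vector shift.

\section{Walls, fields and forks}\label{sec:walls}

From now on $h$ is tame and $U$ is distribution-free along a balanced sequence. For one sample put $\pi=(\frac12,\frac12)$. For $k$ samples, pass to a subsequence along which $\n/n$ converges, and let $\pi$ be the limit.

A \emph{wall} is an irreducible real polynomial $Q$ on $(\R^d)^m$, taken up to a scalar, across which $K$ jumps. This means that $Q=0$ cuts some ball smoothly into two parts on which, for some choice of colours, $K$ is almost everywhere equal to two different constants. Every wall divides one of the polynomials defining $K$, so there are finitely many.

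Removing a set of codimension two does not disconnect an open set. So after a change on a null set we may assume that $K$ is locally constant off the walls and zero on them. It remains semialgebraic, and Lemma~\ref{lem:orbit} now holds for \emph{every} configuration on which no wall vanishes.

The \emph{order} $s$ of a wall is the number of points that occur in it. We single out one of them and write $Q(x,y)$ with $y\in(\R^d)^{s-1}$. The other $m-s$ points are denoted by $w$. A zero $(x,y)$ of $Q$ is \emph{regular} if the partial derivative in every variable occurring in $Q$ is nonzero there, and no other wall vanishes at $(x,y,w)$ for all $w$. Regularity is an open condition on the zero set.

Fix a countable field $\mathcal F\subset\R$ over which $K$ and its walls are defined. A tuple of points is \emph{generic} if its coordinates are algebraically independent over $\mathcal F$. A \emph{generic zero} of $Q$ is a zero $(x,y)$ of transcendence degree $sd-1$ over $\mathcal F$. The only polynomials over $\mathcal F$ that vanish there are multiples of $Q$. Hence a generic zero is regular, and deleting any of its points leaves a generic tuple.

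A \emph{state} over a density $f$ is a probability measure $P(dx,\e)=p_\e(x)f(x)\,dx$, where each $p(x)$ is a probability vector on $\Gamma$. For $k$ samples we also require its colour marginal to be $\pi$. For any probability measure $P$ on $\R^d\times\Gamma$, define its \emph{energy} and its \emph{field} by
$$\mathcal U(P)=\frac1{m!}\int K\,dP^m,\qquad
\psi_\e(x;P)=\frac1{(m-1)!}\int K((x,\e),\cdot)\,dP^{m-1}.$$
By dominated convergence, the field of a state is continuous at every generic point.

At a regular zero $(x,y)$, and for almost every $w$, let $D$ be the value of $K$ on the side $Q>0$ minus its value on the side $Q<0$. The \emph{mean jump} in a state $P$ is
$$J_\e(x,y)=\sum_{\eta\in\Gamma^{s-1}}\ \prod_{i=1}^{s-1}p_{\eta_i}(y_i)\int D\big((x,\e),(y,\eta),\cdot\big)\,dP^{m-s}.$$
It is continuous along the wall at any regular zero for which $p$ is continuous at the points of $y$. We call the zero \emph{active} if $J_\e(x,y)$ depends on $\e$.

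\begin{lem}\label{lem:grad}
Let $P$ be a state and $V$ a smooth vector field on $\R^d$. Suppose that $V(x)^T\nabla_xQ=0$ at every active generic zero of every wall. Then every difference $\psi_\e-\psi_\eta$ has distributional derivative zero along $V$.
\end{lem}
\begin{proof}
Fix the other $m-1$ points at a generic tuple. As a function of $x$, $K$ is piecewise constant. Its derivative along $V$ is a sum, over the walls involving $x$, of $D\,V^T\nabla_xQ/|\nabla_xQ|$ times surface measure on $Q(\cdot,y)=0$. Almost every point of this surface gives a generic zero. The surfaces have bounded degree, so their areas in any ball are uniformly bounded, and we may apply Fubini's theorem. The surface does not depend on $w$ or on the colours, and integrating over these first replaces $D$ by $J_\e$. The resulting integrand for $\psi_\e-\psi_\eta$ vanishes.
\end{proof}

\begin{defn}
A sequence $y_1,y_2,\dots$ of generic points is \emph{admissible} for $f$ if its empirical measures converge weakly to $f\,dx$ and the following holds. Whenever a wall of order $s$ vanishes at $(y_{i_1},\dots,y_{i_s})$, with repeated indices allowed, the tuple obtained by listing each of these indices once is generic.

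A \emph{fork} is a point $x$ together with disjoint nonempty tuples $A,B$ of distinct indices, such that $(x,y_A)$ and $(x,y_B)$ are generic zeros of walls $Q$ and $Q'$, and $(x,y_1,\dots,y_r)$ has transcendence degree $d(r+1)-2$ for all large $r$.
\end{defn}

So in a fork, $x$ lies on two walls and there are no further relations. We use this in the following form.
\begin{itemize}
\item[(F)] Delete one coordinate of $y_A$ that occurs in $Q$, and one coordinate of $y_B$ that occurs in $Q'$. Then the remaining coordinates of $x,y_1,y_2,\dots$ are algebraically independent.
\end{itemize}
Indeed, by regularity the two deleted coordinates are algebraic over the others.

An independent sequence with an everywhere positive density $f$ is almost surely dense, has generic initial segments, and has empirical measures converging to $f\,dx$. We call a sequence with these properties \emph{typical}. It is admissible.

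\begin{lem}\label{lem:fork}
Let $(x,y)$ and $(x,y')$ be regular zeros of walls $Q,Q'$ of order at least two, with $\nabla_xQ$ and $\nabla_xQ'$ linearly independent. A typical sequence has forks $(\tilde x,A,B)$ with $(\tilde x,y_A,y_B)$ arbitrarily close to $(x,y,y')$.
\end{lem}
\begin{proof}
Choose disjoint $A,B$ with $y_A$ near $y$ and $y_B$ near $y'$. Near $x$, the equations $Q(\cdot,y_A)=Q'(\cdot,y_B)=0$ define a nonempty manifold of dimension $d-2$. It contains a point $\tilde x$ of transcendence degree at least $d-2$ over the countable field $\mathcal F(y_1,y_2,\dots)$. Both zeros are still regular, so one coordinate of $y_A$ and one of $y_B$ are algebraic over the rest. By counting, the rest are independent, and we have a fork.
\end{proof}

All three theorems rest on the following proposition.

\begin{prop}\label{prop:key}
Let $T>0$, let $(y_j)$ be admissible for $f$, and let countably many forks be given. There is a state $P$ over $f$ with these properties.
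\begin{enumerate}
\item[(i)] For every $x$, $p_\e(x)$ is proportional to $\lambda_\e\exp(T\psi_\e(x;P))$. Here the $\lambda_\e$ are positive constants, equal to $1$ in the one-sample problem.
\item[(ii)] $\mathcal U(P)\ge\mathcal U(P')-(1+\log|\Gamma|)/T$ for every state $P'$ over $f$ with continuous $p'$.
\item[(iii)] For each of the given forks, $J_\e(x,y_A)$ and $J_\e(x,y_B)$ are uncorrelated when $\e$ has distribution $p(x)$.
\end{enumerate}
\end{prop}

The \emph{null state} over $f$ is the one with $p\equiv\pi$.

\begin{cor}\label{cor:null}
If there are two colours, the two zeros of a fork in an admissible sequence for $f$ cannot both be active in the null state over $f$.
\end{cor}
\begin{proof}
Write the colours as $\pm$. The field is bounded, so (i), together with the colour marginal in the two-sample case, gives $p=\pi+O(T)$ uniformly. As $T\to0$, the covariance in (iii) therefore tends to $\pi_+\pi_-$ times the product of the two null values of $J_+-J_-$.
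\end{proof}

\section{Proof of Proposition~\ref{prop:key}}\label{sec:key}

We begin with a lemma on exponentials. It uses the following theorem of Ax~\cite{Ax}. If $\beta_1,\dots,\beta_q\in t\,\mathbb C[[t]]$ are linearly independent over $\mathbb Q$, then the $\beta_i$ and the $e^{\beta_i}$ generate a field of transcendence degree at least $q+1$ over $\mathbb C$.

\begin{lem}\label{lem:ax}
Let $\xi$ and $G_\e$, $\e\in\Gamma$, be continuous maps $[0,1]\to\R^M$. Suppose that
$$\sum_\e\exp\langle\xi(u),G_\e(v)\rangle=\rho(v)$$
does not depend on $u$. Then $\langle\xi(1)-\xi(0),\,G_\e(1)-G_\e(0)\rangle=0$ for every $\e$.
\end{lem}
\begin{proof}
Let $\mathcal M$ be the set of all $\xi\in\R^M$ that satisfy the displayed equation for every $v$. Integrating the squared error over $v$ shows that $\mathcal M$ is the zero set of a real analytic function. Hence it is a countable union of connected analytic manifolds~\cite{BM}. We show that $\langle\,\cdot\,,G_\e(1)-G_\e(0)\rangle$ is constant along every analytic arc $\gamma(t)$ in $\mathcal M$. It then takes countably many values on $\mathcal M$, and so is constant along the continuous path $\xi$.

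Let $\mathcal E$ be the field generated over $\mathbb C$ by the coordinates of $\gamma$ and their first $|\Gamma|$ derivatives. It has finite transcendence degree. Fix $v$ and put $E_\e(t)=\exp\langle\gamma(t),G_\e(v)\rangle$. We claim that $E_\e\in\mathcal E$.

The nonnegative vectors $(a_\eta)$ with $\sum a_\eta E_\eta\equiv\rho(v)$ form a bounded polytope containing $(1,\dots,1)$. So some vertex has $a_\e>0$, and the functions $E_\eta$ on the support of that vertex are linearly independent. Differentiating the identity repeatedly gives a square linear system for the $a_\eta E_\eta$. Its coefficients $E_\eta^{(i)}/E_\eta$ lie in $\mathcal E$, and its determinant is nonzero because the Wronskian is. This proves the claim.

Thus $\beta_v(t)=\langle\gamma(t)-\gamma(0),G_\e(v)\rangle$ and $e^{\beta_v}$ lie in $\mathcal E$ for every $v$. By Ax's theorem the $\beta_v$ span a finite-dimensional, hence countable, vector space over $\mathbb Q$. For each $t$ the continuous function $v\mapsto\beta_v(t)$ is therefore constant. So $\beta_1=\beta_0$, as required.
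\end{proof}

\subsection*{Step 1: clusters}
Fix $r$ and a large sample size from the balanced sequence. Put $N=n-2$, and write $N=L_1+\dots+L_r$ with the $L_j$ differing by at most one.

For $j\le r$ and $l\in\frac16\mathbb Z$ with $0<l<L_j+1$, take a vector $\delta_{j,l}$ of $d$ positive infinitesimals. Order all of these lexicographically by $j$, then $l$, then coordinate, and make each one smaller than every power of those before it. A nonzero polynomial in them has a dominant monomial, whose coefficient gives its sign. Only finitely many polynomials will be evaluated, so these signs are realised by real numbers chosen successively small enough.

\emph{Cluster $j$} consists of the points $y_j+\delta_{j,l}$, $l=1,\dots,L_j$, and has \emph{base point} $y_j$. The $r$ clusters form the \emph{background}.

Consider a fork with indices at most $r$. Let $a$ and $b$ be the least indices in $A$ and $B$. As (iii) is symmetric, we may assume $b<a$. For integers $0\le u\le L_a$ and $0\le v\le L_b$ we make two changes:
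\begin{itemize}
\item we shift the whole of cluster $b$ by $-\delta_{b,v+1/2}$;
\item we add a \emph{test point} $x+\sigma\delta_{a,u+1/3}$ or $x+\sigma\delta_{a,u+2/3}$, with base point $x$.
\end{itemize}
The sign $\sigma$ is chosen in Step 5. Each point has its own offset, so no wall vanishes. The value of $K$ on a tuple depends only on the colours, the base points, and the relative order of the infinitesimals involved. In particular the two test points are interchangeable in tuples that contain only one of them.

\begin{lem}\label{lem:cluster}
\begin{enumerate}
\item On background tuples, $K$ is unchanged by the shift.
\item On a tuple with one test point that misses some cluster of $B$, $K$ does not depend on $v$.
\item On a tuple with one test point that misses some cluster of $A$, $K$ does not depend on $u$.
\end{enumerate}
\end{lem}
\begin{proof}
(1) Perform the shift gradually. It is enough to show that no wall vanishes on the way. This is clear for a wall that is nonzero at the base points. For any other wall, the base points that occur in it are jointly generic, by admissibility. Expand the wall in the offsets. Each coefficient is a polynomial over $\mathcal F$ in the base points, so it is either identically zero or nonzero at them. Moving $y_b$ infinitesimally therefore changes neither the dominant monomial nor its sign.

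(2) We may assume that the tuple meets cluster $b$. By (F), $y_b$ is generic over the field generated by the other base points of the tuple. The same expansion shows that no polynomial over $\mathcal F$ changes sign under the shift.

(3) Expand any polynomial over $\mathcal F$ in the offsets of the background points. Consider a coefficient that is not identically zero. It is a polynomial in the test point, the point $y_b-\delta_{b,v+1/2}$, and the other base points. By (F), the base points of the tuple other than $y_b$ are jointly generic. So when the test point is replaced by $x$, the coefficient is still a nonzero polynomial in $\delta_{b,v+1/2}$. Since $b<a$, the offset of the test point is smaller than every monomial in $\delta_{b,v+1/2}$. It therefore has no effect on any dominant term.
\end{proof}

\subsection*{Step 2: the tilted distribution}
For a colouring $\omega$ of the background put $H(\omega)=TN^{1-m}U(\omega)$. By Lemma~\ref{lem:cluster}(1), $H$ depends on neither the fork nor $v$.

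Fix a colour $o$, and let $e_\e$ denote the unit vectors of $\mathbb Z^\Gamma$. For a vector $\nu$ of colour counts write $[\Phi]_\nu=\sum e^{H(\omega)}\Phi(\omega)$, summed over the colourings with counts $\nu$. We only use vectors $\nu$ within bounded distance of $\n$. In the one-sample problem we ignore $\nu$ and sum over all colourings. Let $\mu$ be the distribution proportional to $e^H$ on the colourings counted by $[\,\cdot\,]_{\n-2e_o}$. There are at most $|\Gamma|^N$ of them, so with the maximum taken over these colourings,
\begin{equation}\label{eq:energy}
\mu\{H<\max H-N(1+\log|\Gamma|)\}\le e^{-N}.
\end{equation}

Call a function of $\omega$ \emph{stable} if it is $O(1)$ and changes by $O(1/N)$ when one point is recoloured. Let $\Delta_{i,\e}$ be the change in $H$ when the point $i$ is recoloured from $o$ to $\e\ne o$. The functions
$$q_{j,\e}=\frac1N\#\{i\text{ in cluster }j:\omega_i=\e\},\qquad
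S_{j,\e}=\frac1N\sum_{\substack{i\text{ in cluster }j\\ \omega_i=o}}e^{\Delta_{i,\e}}$$
are stable. Counting pairs $(\omega,i)$ before and after recolouring gives, for stable $\Phi$,
\begin{equation}\label{eq:switch}
[S_{j,\e}\Phi]_\nu=[q_{j,\e}\Phi+O(1/N)]_{\nu-e_o+e_\e}.
\end{equation}

For one sample put $\lambda_\e=1$. For $k$ samples put $\lambda_o=1$ and $\lambda_\e=n_\e/(N\sum_jS_{j,\e})$ for $\e\neq o$. Because the sizes are balanced, $\lambda_\e$ is stable, and it is bounded above and below by positive constants independent of $N$ and $r$. Then
\begin{equation}\label{eq:transfer}
[\Phi]_\nu=[\lambda_\e\Phi+O(1/N)]_{\nu-e_o+e_\e}.
\end{equation}
For one sample this is trivial. For $k$ samples, apply \eqref{eq:switch} to $\lambda_\e\Phi$ and sum over $j$.

In particular the sums $[1]_\nu$ are comparable. Combining \eqref{eq:switch} and \eqref{eq:transfer} gives $\mathrm E_\mu[(S_{j,\e}-q_{j,\e}/\lambda_\e)\Phi]=O(1/N)$. Taking $\Phi$ to be the first factor, we obtain
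\begin{equation}\label{eq:meanfield}
\mathrm E_\mu(S_{j,\e}-q_{j,\e}/\lambda_\e)^2=O(1/N).
\end{equation}

\subsection*{Step 3: two test points}
Let $\Psi_\e(u,v)$ be $TN^{1-m}$ times the sum of $K$ over the tuples formed by one test point, coloured $\e$, and $m-1$ background points. It is stable. Put
$$g(u,v)=\sum_\e\lambda_\e e^{\Psi_\e(u,v)}.$$

Now add two test points, with indices $u+\frac13$ and $u'+\frac23$, so that there are $n$ points in all. By Lemma~\ref{lem:orbit}, the sum of $\exp(TN^{1-m}U)$ over $\Omega$ does not depend on $u$ or $u'$. This is where exactness is used. Tuples containing both test points add only $O(1/N)$ to the exponent. Split the sum according to the colours of the two test points and apply \eqref{eq:transfer} twice. The result is
$$\mathrm E_\mu[g(u,v)g(u',v)]=C_N+O(1/N),$$
with $C_N$ independent of $u$ and $u'$. Since $u=u'$ is allowed,
\begin{equation}\label{eq:flat}
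\mathrm E_\mu\big(g(u,v)-g(u',v)\big)^2=O(1/N).
\end{equation}

\subsection*{Step 4: the limit $N\to\infty$}
A tuple in $\Psi_\e(u,v)$ depends on its points in cluster $a$ only through their \emph{pattern} $\tau$. This is the sequence of their colours, together with the position of the test point among them. The number $M$ of patterns depends only on $m$ and $\Gamma$.

Let $\xi_\tau(u)$ be $N^{-|\tau|}$ times the number of subsets of cluster $a$ with pattern $\tau$, where $|\tau|$ is the size of the subset. Summing over the points outside cluster $a$ gives
$$\log\lambda_\e+\Psi_\e(u,v)=\langle\xi(u),G_\e(v)\rangle$$
for suitable $G_\e(v)\in\R^M$. The term $\log\lambda_\e$ is attached to the empty pattern. The vectors $\xi$ and $G_\e$ are bounded, and change by $O(1/N)$ when their argument changes by one. Rescale $u$ and $v$ to $[0,1]$ and interpolate. For fixed $r$ these functions are then uniformly Lipschitz.

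We treat together those of the first $r$ forks whose indices are at most $r$. By \eqref{eq:energy}, \eqref{eq:meanfield} and \eqref{eq:flat}, we can choose one colouring for each $N$, outside the event in \eqref{eq:energy}, so that all the differences in \eqref{eq:meanfield} and \eqref{eq:flat} tend to zero. For \eqref{eq:flat} we require this at the grid points nearest to each rational $u,u',v$, using a diagonal argument.

Pass to a subsequence along which $\xi$ and $G_\e$ converge uniformly, the $\lambda_\e$ converge to limits $\lambda^r_\e$, and the colour proportions in cluster $j$ converge to a probability vector $p^r_j$. Let $P_r$ give mass $p^r_{j,\e}/r$ to $(y_j,\e)$. From now on $\Psi_\e$ denotes the limit.

On tuples from distinct clusters, $K$ has its value at the base points. The other tuples form a fraction $O(1/r)$. So \eqref{eq:meanfield} yields
\begin{equation}\label{eq:pr}
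p^r_{j,\e}=\lambda^r_\e\,p^r_{j,o}\exp\big(T(\psi_\e-\psi_o)(y_j;P_r)+O(1/r)\big),
\end{equation}
uniformly in $j$. Similarly, using (F),
\begin{equation}\label{eq:Psi}
\Psi_\e(0,0)=T\psi_\e(x;P_r)+O(1/r).
\end{equation}

The limit of $g(u,v)$ does not depend on $u$, so Lemma~\ref{lem:ax} applies. Put
$$\alpha_\e=\Psi_\e(1,0)-\Psi_\e(0,0),\qquad\beta_\e=\Psi_\e(0,1)-\Psi_\e(0,0).$$
The lemma says that $\Psi_\e(1,1)=\Psi_\e(0,0)+\alpha_\e+\beta_\e$. The equations $g(1,0)=g(0,0)$ and $g(1,1)=g(0,1)$ now give
\begin{equation}\label{eq:cov}
\sum_\e\lambda^r_\e e^{\Psi_\e(0,0)}(e^{\alpha_\e}-1)=0,\qquad
\sum_\e\lambda^r_\e e^{\Psi_\e(0,0)}(e^{\alpha_\e}-1)(e^{\beta_\e}-1)=0.
\end{equation}

\subsection*{Step 5: the limit $r\to\infty$}
Along a subsequence, $\lambda^r$ converges to a positive vector $\lambda$, and $P_r$ converges weakly to a state $P$ over $f$.

If $z$ is a generic point, $K$ is locally constant at $(z,w)$ for almost every $w\in(\R^d)^{m-1}$. By the extended continuous mapping theorem, $\psi_\e(z_r;P_r)\to\psi_\e(z;P)$ whenever $z_r\to z$. A second application of that theorem, to \eqref{eq:pr}, shows that the formula in (i) defines a version of $p$. With this version, $p^r_j\to p(y_j)$ for each fixed $j$.

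For (ii), colour cluster $j$ in the proportions $p'(y_j)$. For $k$ samples, correct the counts by recolouring a fraction of the points that vanishes as $N\to\infty$ and then $r\to\infty$. For these colourings $H/(TN)$ tends to $\mathcal U(P')$. For the colourings chosen in Step 4 it tends to $\mathcal U(P)$. Since the latter avoid the event in \eqref{eq:energy}, (ii) follows.

For (iii), let $s$ and $s'$ be the orders of $Q$ and $Q'$. By Lemma~\ref{lem:cluster}(3), only tuples that meet every cluster of $A$ contribute to $\alpha_\e$. Up to an error $O(r^{-s})$, we may keep only those with one point in each cluster of $A$ and the other $m-s$ background points in distinct clusters outside $A\cup B$. The base points of such a tuple lie on the wall $Q$ alone. So $K$ takes one of its two local values, according to the sign of $Q$.

By regularity, the dominant monomial of $Q$ is linear in the largest infinitesimal that occurs in it. At $u=0$ this belongs to the test point. At $u=1$ it belongs to the point of cluster $a$. We choose $\sigma$ so that the two resulting signs are opposite. Then all these tuples cross the wall in the same direction, and
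$$r^{s-1}\alpha_\e\longrightarrow\pm\frac{T}{(m-s)!}\,J_\e(x,y_A),$$
with a sign that does not depend on $\e$.

For $Q'$, the largest infinitesimal belongs to the shift at $v=0$, and to the offset in cluster $b$ at $v=1$. These enter with opposite signs. By Lemma~\ref{lem:cluster}(2) and the same count,
$$r^{s'-1}\beta_\e\longrightarrow\pm\frac{T}{(m-s')!}\,J_\e(x,y_B).$$
Multiply the two equations in \eqref{eq:cov} by $r^{s-1}$ and $r^{s+s'-2}$ respectively. Using \eqref{eq:Psi} and $s,s'\ge2$, we obtain
$$\sum_\e p_\e(x)J_\e(x,y_A)=0,\qquad\sum_\e p_\e(x)J_\e(x,y_A)J_\e(x,y_B)=0.$$
This proves (iii), and with it the proposition.\qed

\section{Proofs of the theorems}\label{sec:proofs}

A connected group of affine maps that preserves $K$ permutes its finitely many walls, and so fixes each of them. We use this in all three proofs.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In case (b), extend $h$ to $\R^d$ so that it depends only on the directions of its arguments. In every case subtract the null mean from $h$. This mean does not depend on the density, so every null state has energy zero.

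Suppose that $h$ is not zero almost everywhere. By completeness and approximation in $L^1$, it has nonzero mean under some positive continuous densities $f_1,\dots,f_k$, one for each sample. Put $f=\sum\pi_if_i$ and $p'_i=\pi_if_i/f$. For one sample, take a positive continuous density $f$, not necessarily symmetric, under which $h$ has nonzero mean, and put $p'_+\equiv1$. Changing the sign of $h$ if necessary, we have $\mathcal U(P')>0$.

Take a typical sequence for $f$ and, for each choice of $Q,Q',A,B$, a countable dense set of forks. Apply Proposition~\ref{prop:key} with $T$ so large that (ii) gives $\mathcal U(P)>0$. We show that $P$ is the null state, which is a contradiction.

Let $(x,y)$ be a generic zero of a wall of order at least two. In cases (b) and (c), assume also that $\nabla_xQ$ is not parallel to $x$. There are arbitrarily small rotations $R$ in the invariance group that fix $x$ and move the line spanned by $\nabla_xQ$. This is where the bounds on $d$ are used. For such an $R$, the pair $(x,Ry)$ is another regular zero of $Q$, and the two gradients in $x$ are linearly independent.

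By Lemma~\ref{lem:fork}, $(x,y,Ry)$ is a limit of our forks, and hence so is $(x,y,y)$. By (i), $p$ is continuous at $x$ and at the points of $y$, since each of them is generic. Passing to the limit in (iii) shows that $J_\e(x,y)$ has variance zero under $p(x)$. As $p(x)$ is strictly positive, the zero is not active.

In case (a) there are no walls of order one, by translation invariance. So no generic zero is active. By Lemma~\ref{lem:grad}, every $\psi_\e-\psi_\eta$ is constant almost everywhere. By (i) so is $p$, and $P$ is the null state.

In cases (b) and (c), a wall of order one is rotation invariant. So $\nabla_xQ$ is parallel to $x$ at every active generic zero. Apply Lemma~\ref{lem:grad} to the vector fields that generate rotations. It shows that $\psi_\e-\psi_\eta$ is almost everywhere a function of $|x|$. In case (b) it also depends only on the direction of $x$, so it is constant. In case (c) the function $\psi_+-\psi_-$ is odd, so it vanishes and $p=(\frac12,\frac12)$. Again $P$ is the null state.
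\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:line}]
Under (2), a cut function can vanish only on the reflecting hyperplanes. Its sign is then constant on each open chamber, which gives (3). The chambers are equally likely, so (3) implies (1).

Assume (1). Take the kernel \eqref{eq:netkernel} and the null state over the normal density. For two samples, give the first sample the colour $+$ and the second the colour $-$. In both problems $K$ is nondecreasing in a point coloured $+$ and nonincreasing in a point coloured $-$. Hence $\e D\,\partial_xQ\ge0$, where $\e$ is the colour of $x$, and there is no cancellation in $J_+-J_-$.

It follows that a regular zero is active exactly when $D\ne0$, for some colours, on a set of $w$ of positive measure. This condition is open, and it does not depend on which point of the wall is singled out. By the definition of a wall, every wall has active zeros.

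We first show that no wall has order greater than two. Suppose that $Q$ has the largest order $s$, and that $s\ge3$. Near an active zero, choose $x$ and all but one entry of each of two $(s-1)$-tuples $y_A,y_B$ jointly generically. Solve $Q(x,y_A)=Q(x,y_B)=0$ for the two remaining entries, and continue the sequence with independent normal points. Almost surely this gives a fork with both zeros active.

The sequence is admissible. Indeed $s<2s-2$, so the arguments of any wall omit some point of $A\cup B$, say one of $A$. By (F), the remaining terms are jointly generic once a point of $y_B$ is replaced by $x$. Since $x$ is algebraic over $y_B$, they are jointly generic as they stand. This contradicts Corollary~\ref{cor:null}.

So every wall involves at most two real variables. By scale invariance it is homogeneous. Being irreducible and changing sign, it is linear, of the form $x_i$ or $x_i-\kappa x_j$ with $\kappa\ne0$. For two samples, translation invariance leaves only $x_i-x_j$.

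For one sample, the set of ratios $\kappa$ is closed under inversion, because $K$ is symmetric. Choose $\kappa$ of largest absolute value and suppose that $|\kappa|>1$. The function $K$ is invariant under dilations, and under negating all points and all colours. So every nonzero point of the line $x_1=\kappa x_2$ is an active zero. Take $x$ generic, $y_1=\kappa x$ and $y_2=x/\kappa$, and continue with independent normal points. The ratio $y_1/y_2=\kappa^2$ belongs to no wall, so the sequence is admissible. Again we have a fork with two active zeros, a contradiction. Thus $\kappa=\pm1$.

We have shown that $h$ is almost everywhere constant on each open chamber of $B_m$, or of $S_m$ for two samples. Suppose that a cut function vanishes at a point $z$ of an open chamber. Adding a constant to the sample, or to the first of two samples, increases every cut by that constant. So $h$ is larger on an open set just after $z$ in this direction than on one just before it, which is impossible.

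Hence, for one sample, $y-c(y)\j$ always lies on a reflecting hyperplane of $B_m$. If the entries of $y$ are distinct, this means that $c(y)=(y_i+y_j)/2$ for some $i\le j$. Continuity extends the conclusion to all $y$. For two samples the same argument applied to $(x-c(x;y)\j;\,y)$ gives $c(x;y)=x_i-y_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shift}]
We may assume that $d\ge2$ and that $h$ is centred. As walls we take those of all the components. Sections~\ref{sec:walls} and~\ref{sec:key} apply with this set of walls to every linear combination of the components, since they use only that $K$ is locally constant off the walls. By translation invariance no wall has order one.

Suppose that two generic zeros are active in the null states over densities $f_1$ and $f_2$ respectively, and have linearly independent gradients in $x$. Translate the second zero together with $f_2$, so that the two are regular zeros with the same $x$.

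For a mixture of $f_1$, $f_2$ and a normal density, the two values of $J_+-J_-$ are nonzero polynomials in the mixing weights. So both zeros are active for a single positive density, and then for a single linear combination of the components. In a null state activity is an open condition. Lemma~\ref{lem:fork} now gives a fork that contradicts Corollary~\ref{cor:null}.

Hence the gradients $\nabla_xQ$ at all active generic zeros, for all null states, are parallel to one vector $\ell$. By Lemma~\ref{lem:grad}, $\psi_+-\psi_-$ is a function of $\ell^Tx$ in every null state.

Finally, every null state has energy zero. By completeness, the average of $K$ over independent colours with distribution $\pi$ vanishes almost everywhere, so $\pi_+\psi_++\pi_-\psi_-=0$. Therefore $\psi_+$, which is a positive multiple of $h_1$, is a function of $\ell^Tx$.
\end{proof}

\section{Further examples}

\subsection{Subsample estimators}
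By Theorem~\ref{thm:line}, the net of means of $m\ge3$ observations fails to be exact at every sufficiently large sample size. The same is true of trimmed means that retain at least three observations, and of pair means with unequal positive weights.

Subsample medians and midranges are Walsh averages, so their nets are exact. A midrange has the sign of the observation of largest absolute value. Counting each subset once, the coverage probabilities of the midrange net are therefore the coefficients of
$$2^{-n}\prod_{i=1}^n\Big(1+q^{\binom{i-1}{m-1}}\Big).$$

\subsection{Simplices}
For one sample in $\R^d$, let $U$ count the simplices with vertices in the sample that contain the origin. Up to normalisation this is the simplicial depth of the origin~\cite{Liu}. By Wendel's theorem~\cite{Wen}, each simplex contains the origin with probability $2^{-d}$, so $U$ is distribution-free at $n=d+1$. For $d\le2$ it is distribution-free at every $n$. For $d\ge3$, Theorem~\ref{thm:main}(c) shows that it is distribution-free at only finitely many $n$.

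\subsection{An unbalanced example}
For two samples in the plane, let $h(x_1,x_2,x_3;y_1,y_2)$ indicate that the circle through the $x_i$ separates $y_1$ from $y_2$. This kernel is tame, nonconstant and invariant under rigid motions. If $n_1=3$, then $U=ab$, where $a$ and $b$ are the numbers of points on the two sides of the circle.

For an odd number of points in general position, the number of circles through three of them that split the rest as $\{a,b\}$ does not depend on the configuration~\cite[Theorems 1 and 2]{Ard}. So $U$ is distribution-free at $(3,n_2)$ for every even $n_2$. Thus in Theorem~\ref{thm:main} it is not enough that the total sample size should grow.

\section{Conclusions and further work}

Among monotone, equivariant, semialgebraic constructions of bounded order on the line, the reflection groups of~\cite{FSW} account for every net that is exact along a balanced sequence. In the dimensions covered by Theorem~\ref{thm:main}, an invariant statistic that is exact along such a sequence cannot be a nonconstant tame $U$-statistic. This helps to explain why exact multivariate tests have relied on global constructions.

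Several questions remain. Our argument uses compactness and gives no explicit sample size beyond which exactness fails. We do not know whether the theorems hold for all measurable kernels. Lemma~\ref{lem:ax} needs finitely many colours, so tests of independence between two continuous vectors are not covered. Finally, without monotonicity or rotation invariance we control only the field of a kernel, and a description of the kernel itself is still lacking.

\end{document}
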